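# Minimax Lifelong Learning for Multi-Armed Bandits with Independent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that faces $n$ Bernoulli bandit tasks, each with $K$ arms and exactly $m$ rounds. In every task, the arm means are drawn independently from $K$ unknown and otherwise arbitrary distributions. The learner is compared with the best $m$-round policy that knows these distributions. We give an algorithm with total regret $\tilde O(K^2\sqrt{mn})$ for all $K$, $m$ and $n$. Up to logarithms, the dependence on $m$ and $n$ is optimal, even for a single bandit problem with $mn$ rounds. For short tasks, with $m\le K\le n$, we also determine the dependence on $K$: the minimax regret is $\tilde\Theta(m\sqrt{Kn})$.

## 1 Introduction

A lifelong learner meets a sequence of tasks drawn from a fixed environment, and tries to improve as it goes [5]. Flynn, Reeb, Kandemir and Peters [9] studied the case where each task is a multi-armed bandit problem with $m$ rounds. They proved PAC-Bayesian lower bounds on the reward of a base algorithm in a new task, and learned a prior for that algorithm by maximising the bounds.

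For example, a clinic may choose among the same $K$ treatments every season, while their success rates change between seasons. If it knew how the rates were distributed, it could calculate the best way to allocate one season's $m$ patients. How many successes does it lose by having to learn these distributions?

The bounds in [9] do not answer this. They concern one base algorithm, contain a term $c_n$ that is hard to compute, and leave a gap of order $n^{-1/2}+m^{-1/2}$ in average reward. We answer the question for binary rewards and independent arms. This class contains all the environments in the experiments of [9]. We assume nothing about the distribution of each arm's mean, and we compete with the exact Bayes-optimal policy.

There are three obstacles. The total reward of a task can have standard deviation of order $m$, so estimating the values of policies suggests regret $m\sqrt n$. An arbitrary distribution has about $\sqrt m$ parameters that $m$ pulls can detect. Finally, with a fixed horizon the optimal policy is not in general an index policy, so the problem does not split over arms.

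We handle the first obstacle by comparing two policies on a common table of rewards, where the large fluctuations cancel. For the other two, we show that the fine structure of the environment mainly matters where the two best arms nearly tie. Independence prevents ties from being common in many places at once.

Our contributions are:

1. An algorithm with regret $\tilde O(K^2\sqrt{mn})$ (Theorem 3). The lower bound is $\Omega(\sqrt{Kmn})$, so for every fixed $K$ the minimax regret is $\tilde\Theta(\sqrt{mn})$.
2. An algorithm with regret $\tilde O(m\sqrt{Kn})$, and a matching lower bound when $m\le K\le n$ (Theorem 4).

## 2 Bounds for a Single Task

This section collects standard tools, beginning with the classical lower bound.

**Theorem 1 ([3]).** *For $T\ge K\ge2$ and any algorithm, there is a $K$-armed Bernoulli bandit on which the expected regret over $T$ rounds is $\Omega(\sqrt{KT})$.*

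Let $N=2Kmn$ and $L=C_0\ln N$, where $C_0$ is a large absolute constant. Other absolute constants are denoted by $C$. Both $X\lesssim X'$ and $X=\tilde O(X')$ mean $X\le L^CX'$. A quantity is *negligible* if it is at most $N^{C-C_0/C}$. Such quantities are only ever multiplied by fixed powers of $N$ and $L$. For large $C_0$ they add at most 1 to the regret, and we omit them.

For $u,v\in[0,1]$, define
$$\vartheta(u)=\arcsin\sqrt u,\qquad d(u,v)=|\vartheta(u)-\vartheta(v)|,\qquad \sigma(u)=\sqrt{u(1-u)}.$$
Distances between means are measured by $d$. Both $u$ and $\sigma(u)$ are 1-Lipschitz for $d$. With $d=d(u,v)$, the identity $|u-v|=\sin d\cdot\sin(\vartheta(u)+\vartheta(v))$ gives
$$\tfrac15 d\,(\sigma(u)+d)\le|u-v|\le d\,(2\sigma(u)+d).\tag{1}$$
The squared Hellinger distance between the two Bernoulli distributions is $2-2\cos d\asymp d^2$, and $\mathrm{kl}(u,v)\ge-2\ln\cos d\ge d^2$. Let $\delta_t=\sqrt{L/(t+1)}$. By Chernoff's bound, the average $\hat\mu_t$ of $t$ rewards with mean $\mu$ satisfies
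$$d(\hat\mu_t,\mu)\le\delta_t\quad\text{for all }t\le m,\tag{2}$$
except with negligible probability. We set $\hat\mu_0=1/2$.

For a set of arms, let $a^*$ be a best arm, $M$ its mean, and $M'$ the second largest mean (zero if there is only one arm). Write
$$\Delta_a=M-\mu_a,\qquad r_a=d(M,\mu_a),\qquad W=\sqrt{K/m},\qquad g=W+d(M,M').$$
The regret of a sequence of pulls is the sum of their gaps $\Delta_a$.

*Elimination* [8] proceeds in stages $t=0,1,\dots$, using only rewards that it collects itself. At stage $t$, each surviving arm has $t$ rewards. The *leader* has the largest average, $\hat M$. Arms whose average is further than $2\delta_t$ from $\hat M$ are deleted. Then, unless a stopping rule applies, every survivor is pulled once.

**Lemma 1.** *Suppose that (2) holds for every arm. At stage $t$, arm $a^*$ survives, $d(\hat M,M)\le\delta_t$, every survivor has $r_a\le4\delta_t$, and every arm deleted at this stage is worse than the leader. If elimination makes at most $m$ pulls, the last at stage $t$, its regret is $\tilde O(K/(g+\delta_t))$.*

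*Proof.* The first claims follow from the triangle inequality. Stage $t'$ costs at most $4K\delta_{t'}$, and costs nothing if $4\delta_{t'}<d(M,M')$. The values $\delta_{t'}\ge\gamma$ sum to at most $2L/\gamma$. Also, if arm $a$ is pulled $n_a$ times, the regret is at most $\sum_a8\sqrt{Ln_a}\lesssim\sqrt{Km}=K/W$. ∎

## 3 Bounds for Lifelong Multi-Armed Bandits

### 3.1 Problem Setup

An environment is a product $G=G_1\otimes\dots\otimes G_K$ of distributions on $[0,1]$, with $K\ge2$. Each task has its own hidden mean vector $\mu\sim G$, drawn independently of the other tasks. In each of its $m$ rounds, the learner pulls an arm $a$ and receives a Bernoulli$(\mu_a)$ reward. The learner knows $K$, $m$ and $n$, and can use everything it has observed.

A policy maps the history of one task to an arm. Let $V^*(G)$ be the largest expected total reward of any policy in one task. The *lifelong regret* is
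$$\mathrm{Reg}=nV^*(G)-\mathbb E[\text{total reward in all }n\text{ tasks}].$$
If each $G_a$ is a point mass, this is the regret in one bandit problem with $mn$ rounds. By Theorem 1, the minimax lifelong regret is therefore $\Omega(\sqrt{Kmn})$ whenever $mn\ge K$.

The *state* of an arm is $x=(t,k)$, its numbers of pulls and of successes in the current task. We write
$$\hat x=k/t,\qquad J(x)=\{u:d(u,\hat x)\le\delta_t\},\qquad s(x)=\sigma(\hat x)+\delta_t,$$
with $\hat x=1/2$ if $t=0$. However the arms are chosen, the posterior of $\mu$ is a product, and each factor depends only on the state of its arm. The *Bayes regret* of a policy is its expected regret within a task.

### 3.2 Simplifying the Environment

Let $\varepsilon=N^{-4}$. A distribution is *regular* if it is supported on $[\varepsilon,1-\varepsilon]$ and dominates $\varepsilon$ times Lebesgue measure there. Clipping $G_a$ to this interval and mixing in the uniform distribution with weight $\varepsilon$ makes it regular. Runs in the two environments can be coupled to agree except with probability $(nK+nm)\varepsilon$, so the lifelong regret changes by at most 1. We may therefore assume that every $G_a$ is regular.

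**Lemma 2.** *For any regular prior and any state $x$, the posterior mass outside $J(x)$ is negligible, and the posterior mean lies in $J(x)$.*

*Proof.* The case $t=0$ is trivial. The likelihood divided by its maximum is $e^{-t\,\mathrm{kl}(\hat x,\mu)}$. This is at most $e^{-L/8}$ when $d(\mu,\hat x)>\delta_t/2$. It is at least $1/e$ at the points $((t+1)\hat x+\xi)/(t+2)$ with $\xi\in[1/4,3/4]$, which have prior mass at least $\varepsilon/(2t+4)$. So the mass outside the ball of radius $\delta_t/2$ is negligible. By (1), points outside $J(x)$ differ from points in this ball by at least $\delta_t^2/20$. This gives the claim about the mean. ∎

### 3.3 Prices and Near Ties

Fix *landmarks* $u_1,\dots,u_{n_0}\in[0,1]$. They will be estimates of $M$ from the first $n_0$ tasks. Define
$$\kappa(u,\gamma)=1+\frac1{\sqrt m}\sum_{i=1}^{n_0}\frac1{\gamma+d(u,u_i)},\qquad \rho(u,\gamma)=m\gamma\,\kappa(u,\gamma).$$
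The *price* $\rho(x)=\rho(\hat x,\delta_t)$ will weight squared estimation errors at state $x$. It satisfies $\rho(x)\ge m\delta_t\ge\sqrt m$. We use the following properties repeatedly:
$$\kappa\text{ is non-increasing in }\gamma,\quad \rho\text{ is non-decreasing in }\gamma,\quad \kappa(v,\gamma)\le\Big(1+\frac{d(u,v)}\gamma\Big)\kappa(u,\gamma).\tag{3}$$
We also define a measure of near ties and a discounted gap:
$$Y=\frac m{\rho(M,g)}\le\sqrt m,\qquad Z_a=\frac{\Delta_a}{\kappa(M,r_a+W)}.$$

**Lemma 3.** *Suppose that each $u_i$ is within $\tilde O(W)$ of the largest mean in task $i$, except with negligible probability. Then in any later task, $\mathbb EY\lesssim\sqrt m/n_0$.*

*Proof.* There are $\tilde O(1)$ events of the form $\{\gamma\le g<2\gamma\}$ with $\gamma=2^jW$. Fix one. Partition $[0,1]$ into consecutive intervals $I_1,I_2,\dots$ of $d$-length $2\gamma$, where the last may be shorter. Let $F_c=\Pr(M\in I_1\cup\dots\cup I_c)$ and $\lambda_c=F_c-F_{c-2}$.

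If $M\in I_c$ and $g<2\gamma$, then two arms lie in $I_{c-1}\cup I_c$. Conditional on all arms lying in $I_1\cup\dots\cup I_c$, they remain independent. For independent events, the probability that at least two occur is at most the square of the probability that at least one occurs. Hence
$$\Pr(M\in I_c,\ g<2\gamma)\le\lambda_c^2/F_c.$$
Let $X_c\sim\mathrm{Bin}(n_0,\lambda_c)$ count the landmark tasks whose largest mean is in $I_{c-1}\cup I_c$. If $M\in I_c$, then $\rho(M,\gamma)\gtrsim\sqrt m(1+X_c)$. Since $\mathbb E[1/(1+X_c)]\le1/(n_0\lambda_c)$, interval $c$ contributes $\tilde O(\sqrt m/n_0)\,\lambda_c/F_c$ to $\mathbb EY$.

The ratios $\lambda_c/F_c$ with $F_c\ge1/n_0$ sum to at most $2(1+\ln n_0)$. The other intervals contain $M$ with probability at most $1/n_0$, and $Y\le\sqrt m$. ∎

*Elimination with threshold $\lambda$* stops at the first stage where $\kappa(\hat M,\delta_t)\ge\lambda$. At the last stage in which it pulls, $\kappa(M,g+\delta_t)\le2\lambda$. By Lemma 1 and (3), its regret is $\tilde O(K\lambda Y)$.

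**Lemma 4.** *Consider independent arms with any priors, and $m'\le m$ rounds. Let $R^*$ be the smallest Bayes regret.*

*(a) Elimination with threshold 2, followed by the best policy that uses only survivors, has Bayes regret at most $R^*+\tilde O(K)\,\mathbb EY$.*

*(b) If a policy $\pi$ has Bayes regret $R^*+\Gamma$, its pulls $a_j$ satisfy $\mathbb E\sum_jZ_{a_j}\lesssim\Gamma+K\,\mathbb EY$.*

*Proof.* We build a new policy from $\pi$. First run elimination with threshold $\lambda$. Give each deleted arm a substitute: take the leader that deleted it, then the leader that deleted that one, and so on until a survivor is reached. A survivor is its own substitute.

For each deleted arm $b$, draw $\tilde\mu_b$ from its posterior. For survivors, put $\tilde\mu_a=\mu_a$. Since the posterior is a product, $\tilde\mu$ and $\mu$ have the same joint distribution with the elimination data. So Lemma 1 applies to both vectors, and they have the same maximum $M$.

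Now run $\pi$ from its beginning until the rounds run out. When it requests a deleted arm $b$, pull the substitute and give $\pi$ a simulated Bernoulli$(\tilde\mu_b)$ reward. Then $\pi$ behaves as in a task with means $\tilde\mu$. In the rest of the proof, gaps refer to $\tilde\mu$.

A request for $b$ costs at most $\Delta_b$. Suppose that $r_b\ge W$ and $\kappa(M,r_b+W)\le\lambda/C_1$. At the stopping stage, $\kappa(M,\delta_t)\ge\lambda/2$, so (3) gives $r_b\ge C_1\delta_t/4$. The substitute is within $4\delta_t$ of $M$. By (1), the request costs at most $\Delta_b/2$ if $C_1$ is a large constant. Thus the Bayes regret of the new policy is at most
$$\tilde O(K\lambda)\,\mathbb EY+R^*+\Gamma-\tfrac12\,\mathbb E\sum_j\Delta_{a_j}\mathbb I\{r_{a_j}\ge W,\ \kappa(M,r_{a_j}+W)\le\lambda/C_1\}.$$
Taking $\Gamma=0$ and $\lambda=2$ proves (a).

For (b), the displayed quantity is at least $R^*$. Rearrange, divide by $\lambda$, and sum over the $\tilde O(1)$ relevant powers of two $\lambda\ge1$. This bounds the contribution of pulls with $r_{a_j}\ge W$. If any pull has $0<r_{a_j}<W$, then $g\le2W$. All such pulls together contribute at most $mW/\kappa(M,2W)\le2KY$. ∎

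### 3.4 Main Results

We now bound the loss from planning with an estimated environment in one task. Lemmas 5 to 7 describe the effect of estimation errors. Lemma 8 compares any policy with the optimal one, and Lemma 9 controls exploration. Theorem 2 combines them.

Fix a set $S$ of arms, their current states, and the number $m'$ of remaining rounds. In this subsection, policies are deterministic and use only $S$, and $M$, $Y$ and $Z_a$ refer to $S$. Expectations are conditional on the current states.

For each arm, let $\mathcal C_a$ be a weakly compact set of regular distributions that contains $G_a$. Let $h_a(x)$ be the $d$-diameter of the set of their posterior means at state $x$. By Lemma 2, $h_a(x)\le2\delta_t$. The *bonus* for pulling arm $a$ in state $x$ is $\rho(x)h_a(x)^2$.

Fix a *model* $P$, which is a product of distributions $P_a\in\mathcal C_a$. We write $\mathbb E_P$ for expectation under the model and $\mathbb E$ for expectation under $G$. Let $V(\pi)$ and $B(\pi)$ be the expected total reward and bonus of $\pi$ under $G$.

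Arrange the future rewards in a table, where the $i$th further pull of an arm receives the $i$th entry in its row. A *reading process* reveals entries one at a time, in order within each row, and chooses each row using what it has seen. Its filtration is $\mathcal F_j$.

At step $j$, the symbols $a,x,\delta,s,\rho,h$ refer to the arm being read and its state. Its posterior means under $G$ and $P$ are $p$ and $q$, so $d(p,q)\le h$. For an adapted process $e$, let $e^+$ and $e^-$ be the values of $e_{j+1}$ after a success and a failure, and let $\partial e=e^+-e^-$. Then
$$\mathbb E[e_{j+1}\mid\mathcal F_j]=\mathbb E_P[e_{j+1}\mid\mathcal F_j]+(p-q)\,\partial e.\tag{4}$$
We call $e$ *stable* if $s|\partial e|\lesssim\delta\rho$ at every step. Since $s\ge\delta$, this implies $|\partial e|\lesssim\rho$.

**Lemma 5.** *Let $F(\nu)$ be a supremum or an infimum of integrals $\int f\,d\nu$ with $|f|\le N^C$. Let $\operatorname{osc}F$ be its oscillation over distributions on $J(x)$. For a regular prior, let $\nu^\pm$ be the posteriors at the two successors of $x$. Then*
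$$s\,|F(\nu^+)-F(\nu^-)|\lesssim\delta\operatorname{osc}F.$$

*Proof.* By Lemma 2, conditioning $\nu^\pm$ on $J(x)$ changes them negligibly. The density $d\nu^+/d\nu^-$ is proportional to $\mu/(1-\mu)$, whose logarithm has derivative $2/\sigma(\mu)$ with respect to $\vartheta$. If $\sigma(\hat x)\ge2\delta$, this logarithm varies by at most $12\delta/s$ on $J(x)$. Otherwise $12\delta/s\ge1$. In both cases, the infimum $\alpha\le1$ of the density satisfies
$$0\le\nu^+-\alpha\nu^-\le(12\delta/s)\,\nu^+.\tag{5}$$
In particular, $1-\alpha\le12\delta/s$. If $F$ is a supremum, convexity gives $F(\nu^+)\le F(\nu^-)+(1-\alpha)\operatorname{osc}F$. The same argument applies with the signs exchanged. For an infimum, use $-F$. ∎

We need two consequences. First, $J(x)$ has Euclidean length at most $4s\delta$, so for every regular prior
$$|\partial q|\lesssim\delta^2.\tag{6}$$
Second, consider a payoff that depends on $\mu$ and on the pulls, and changes by $\tilde O(\rho)$ when $\mu_a$ moves within $J(x)$. *Its optimal conditional expectation under the model is stable.* Indeed, it is within $\tilde O(\rho)$ of a payoff that does not involve $\mu_a$. By independence, the optimum for that payoff does not depend on the posterior of arm $a$.

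The optimal Bayes regret satisfies a much stronger bound.

**Lemma 6.** *Fix a number of rounds, at most $m$, and the model posteriors at step $j$ of all arms except $a$. Let $R(\nu)$ be the optimal Bayes regret when $\mu_a\sim\nu$. Then*
$$(\operatorname{osc}R)^2\lesssim K\rho\,\mathbb E_P[Y\mid\mathcal F_j].$$

*Proof.* Expectations in this proof are under the model, given $\mathcal F_j$. Write $J(x)=[l,u]$. Let $M_{-a}$ be the largest mean among the other arms, and $D$ its distance from $J(x)$.

Define a surrogate loss. It is zero if $M_{-a}\le u$. Otherwise it is the regret computed with $\mu_a$ replaced by $u$. Let $\pi_0$ minimise its expectation, with value $R_0$. The surrogate does not involve $\mu_a$, so we can take $\pi_0$ to ignore the rewards of arm $a$. It never exceeds the true regret, so $R(\nu)\ge R_0$ for every $\nu$ on $J(x)$.

For an upper bound, run elimination until $\vartheta(\hat M)>\vartheta(u)+\delta_t$. If this happens, the leader's mean exceeds $u$. Then run $\pi_0$ from its beginning, pulling this leader in place of $a$. The regret after stopping is at most the surrogate loss of $\pi_0$.

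If $M_{-a}<l$, then $g\ge D+W$. If $M_{-a}>u$, elimination only pulls while $2\delta_t\ge D$. In every case, Lemma 1 bounds its regret by $\tilde O(K/(D+W))$. Also, each gap is 1-Lipschitz in $\mu_a$. Therefore
$$\operatorname{osc}R\lesssim\min\Big(m\delta,\ \mathbb E_P\frac K{D+W}\Big).$$
Let $\gamma=D+W+\delta$. Split the expectation into a part $A_1$ from $\{D+W\le\delta\}$ and a remainder $A_2$. Then $A_1^2\le Km\Pr(D+W\le\delta)$ and $A_2\le2K\,\mathbb E_P[1/\gamma]$, so
$$(\operatorname{osc}R)^2\lesssim A_1^2+m\delta A_2\lesssim Km\,\mathbb E_P[\delta/\gamma].$$
Finally, if $\mu_a\in J(x)$, then $g\le2\gamma$ and $d(\hat x,M)\le\gamma$. By (3), $Y\gtrsim1/(\gamma\,\kappa(\hat x,\delta))$. This is the same as $\rho Y\gtrsim m\delta/\gamma$. ∎

The next lemma moves estimates from the model to the true environment. It does not require their likelihood ratio to be bounded.

**Lemma 7.** *Let $e$ be stable, with $0\le e_j\le e_{\max}\le N^C$. Suppose that $\mathbb E_P[e_{j+1}\mid\mathcal F_j]\le e_j+y_j$ for adapted $y_j\ge0$. Put*
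$$Q_0=e_0+\mathbb E\sum_jy_j,\qquad \mathcal D=\mathbb E\sum_j|p-q||\partial e|.$$
*Then*
$$\mathcal D\le\tfrac12Q_0+\tilde O(1)\,\mathbb E\sum_j\min(e_{\max},K\rho)\,h^2,\qquad \mathbb E\sum_j\delta^2(e_j+e_{j+1})\lesssim K(Q_0+\mathcal D).$$

*Proof.* Let $Q=Q_0+\mathcal D$. By (4), $\mathbb Ee_\tau\le Q$ for every stopping time $\tau$. Apply this just before and just after each entry of the table is read. Since $\sum_t\delta_t^2\lesssim1$, the second claim follows.

Adding a negligible constant, we may assume that $e_j\ge N^{-C_0}$. On the resulting range, $f(v)=v(1+\ln(e_{\max}/v))$ satisfies $0\le f(v)\lesssim v$, $0\le f'\lesssim1$ and $f''(v)=-1/v$. Let $\bar e=\max(e^+,e^-)$. Taylor's theorem gives
$$\mathbb E[f(e_{j+1})\mid\mathcal F_j]\le f(e_j)+\tilde O(1)\big(y_j+|p-q||\partial e|\big)-\frac{\sigma(p)^2(\partial e)^2}{2\bar e}.$$
Summing, $\mathbb E\sum_j\sigma(p)^2(\partial e)^2/\bar e\lesssim Q$.

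Let $A=L^C$ be large. At a step with $\bar e\le AK\rho$, (1) and $|\partial e|\le\bar e$ give
$$|p-q||\partial e|\le\frac{\sigma(p)^2(\partial e)^2}{A\bar e}+(A+1)\,\bar e\,h^2.$$
At any other step, stability gives $e_{j+1}\ge AK\rho/2$. Since $|p-q|\le4hs$,
$$|p-q||\partial e|\lesssim h\delta\rho\le\rho h^2+\frac{2\delta^2e_{j+1}}{AK}.$$
The terms divided by $A$ have total expectation $\tilde O(Q)/A$. This is at most $Q/3$ for large enough $A$. Rearranging proves the first claim. ∎

Let $R_j$ be the model's optimal Bayes regret for the rounds that remain at step $j$. For a policy $\pi$, define
$$\mathrm{gap}_j=\mathbb E_P[\Delta_{a_j}+R_{j+1}\mid\mathcal F_j]-R_j\ge0,\qquad \Gamma(\pi)=\mathbb E\sum_j\mathrm{gap}_j.$$
Thus $\Gamma(\pi)$ adds up the mistakes of $\pi$, as judged by the model, along its true trajectory. Let $\pi^*$ be an optimal policy for $G$.

**Lemma 8.** *For every policy $\pi$,*
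$$V(\pi^*)-V(\pi)\lesssim\Gamma(\pi)+K\big(B(\pi)+B(\pi^*)+\mathbb E_PY+\mathbb EY\big).$$

*Proof.* Run both policies on the same table. For each $\pi'\in\{\pi,\pi^*\}$, define a reading process that first follows $\pi'$ and then reads the *extra* entries used only by the other policy. Both processes end with the same information. For both,
$$\mathbb E\sum_j\rho h^2\le\bar B:=B(\pi)+B(\pi^*).$$
During the extra steps, set $R_j=\mathrm{gap}_j=0$.

**Step 1: an identity.** Let $T_j(\pi')$ be $R_j$ plus the model's conditional expectation of the regret of the pulls that $\pi'$ has already made. Under the model, its expected increment is $\mathrm{gap}_j$. Let $\zeta_j(\pi')$ be the sum, over the extra entries read so far, of the entry minus the current model mean of its arm. Under the model, this is a martingale.

At the end, the terms involving $M$ in $T(\pi)$ and $T(\pi^*)$ are equal. Entries used by both policies cancel in the difference of their rewards. Hence
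$$V(\pi^*)-V(\pi)=\mathbb E\big[T_{\rm end}(\pi)-T_{\rm end}(\pi^*)+\zeta_{\rm end}(\pi)-\zeta_{\rm end}(\pi^*)\big].\tag{7}$$
We will also use the following consequence of (3). If $\mu_a\in J(x)$ and $a\in\{b,a^*\}$, then
$$m\Delta_b\min(r_b,\delta)\le4\rho(x)Z_b.\tag{8}$$
Indeed, $\min(r_b,\delta)\,\kappa(\mu_a,r_b+W)\le\delta\,\kappa(\mu_a,\delta)$. Replacing $\mu_a$ by $M$ on the left and by $\hat x$ on the right costs a factor of 2 each.

**Step 2: the increments of $T$.** Fix $\pi'$. At step $j$, let $n_b$ count its pulls of arm $b$, including the current step if that is a pull. Write
$$f(\mu_a)=\mathbb E_P\Big[\sum_bn_b\Delta_b\,\Big|\,\mathcal F_j,\mu_a\Big],\quad \tilde Z_j=\mathbb E_P\Big[\sum_bn_bZ_b\,\Big|\,\mathcal F_j\Big],\quad Y_j=\mathbb E_P[Y\mid\mathcal F_j].$$
The past regret contributes $\mathrm{Cov}(f,\mu_a)/\sigma(q)^2$ to $\partial T$, where moments are under the model posterior. By (6), $\mathrm{Var}(\mu_a)/\sigma(q)^2=\partial q\lesssim\delta^2$.

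The gap $\Delta_b$ exceeds its minimum over $\mu_a\in J(x)$ by at most $\min(\Delta_b,2\delta)$, and does so only if $a\in\{b,a^*\}$. That minimum does not depend on $\mu_a$. Cauchy–Schwarz, $\sum_bn_b\le m$ and (8) therefore give $\mathrm{Var}(f)\lesssim\rho\tilde Z_j$. Applying Lemmas 5 and 6 to $R_j$, we obtain
$$\sigma(q)^2(\partial T)^2\lesssim\delta^2\rho\,(\tilde Z_j+KY_j).$$
Also, $T$ is stable. By (1), for any $A\ge1$,
$$|p-q||\partial T|\lesssim A\rho h^2+\frac{\delta^2}A(\tilde Z_j+KY_j).\tag{9}$$

**Step 3: summing under $G$.** The process $Y_j$ is a stable model martingale, bounded by $\sqrt m\le\rho$. Lemma 7 gives
$$\mathbb E\sum_j\delta^2Y_j\lesssim K(\mathbb E_PY+\bar B).$$
Choose $c=L^{-C}$ so that Lemma 4(b) reads $c\,\mathbb E\sum Z_{a_j}\le\Gamma+K\,\mathbb EY$. Define
$$\Xi_j=R_j+\sup\ \mathbb E_P\Big[c\sum_{\text{all }m'\text{ pulls}}Z-\sum_{\text{remaining pulls}}\Delta\,\Big|\,\mathcal F_j\Big],$$
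where the supremum is over ways of completing the pulls of $\pi'$.

Completing them optimally shows that $\Xi_j\ge0$. Lemma 4(b), applied to the model, gives $\Xi_0\le K\,\mathbb E_PY$. By (3), $\Delta_b\le r_b$ and $\kappa\ge1$, each $Z_b$ is $O(1)$-Lipschitz in $\mu_a$ for $d$. Hence $\Xi$ is stable. The optimal completion and the Bellman inequality give
$$c\tilde Z_j\le\mathbb E_P[\Xi_{j+1}\mid\mathcal F_j]\le\Xi_j+\mathrm{gap}_j.$$
Lemma 7 now yields
$$\mathbb E\sum_j\delta^2\tilde Z_j\lesssim K\big(K\,\mathbb E_PY+\Gamma(\pi')+K\bar B\big).$$
Take $A=KL^C$ in (9), with $C$ large enough. By (4),
$$\big|\mathbb ET_{\rm end}(\pi')-R_0-\Gamma(\pi')\big|\le\Gamma(\pi')+\tilde O(K)(\bar B+\mathbb E_PY).$$
Use the upper bound for $\pi$ and the lower bound for $\pi^*$:
$$\mathbb E[T_{\rm end}(\pi)-T_{\rm end}(\pi^*)]\le2\Gamma(\pi)+\tilde O(K)(\bar B+\mathbb E_PY).\tag{10}$$

**Step 4: the extra entries.** At an extra entry, (6) gives $|\partial\zeta|\le1+(t+1)|\partial q|\lesssim1$. So for any $A'\ge1$,
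$$|p-q||\partial\zeta|\lesssim hs\le A'\rho h^2+\frac{s^2}{A'\rho}.$$
We bound $\sum s^2/\rho$ using the true means. Assign an extra entry of an arm $a\ne a^*$ to the pull that uses it. Assign the extra entries of $a^*$ to distinct pulls of other arms by the policy that uses $a^*$ less. This is possible because both policies make $m'$ pulls. Each entry is now assigned to a pull of some $b\ne a^*$ with $a\in\{b,a^*\}$, and each pull is used at most twice.

By Lemma 2, we may assume that $\mu_a\in J(x)$. If $r_b\ge\delta$, then (1) and (8) give $s^2\lesssim\Delta_b/\delta\le m\delta\Delta_b\le4\rho Z_b$. If $r_b<\delta$, then $g\le W+\delta\le2\sqrt K\delta$, and (3) gives $s^2/\rho\lesssim\sqrt K\,Y/m$. There are at most $2m$ extra entries. Lemma 4(b), applied to $G$ and both policies, gives
$$\mathbb E\sum s^2/\rho\lesssim V(\pi^*)-V(\pi)+K\,\mathbb EY.$$
For large $A'=L^C$,$$|\mathbb E\zeta_{\rm end}(\pi)|+|\mathbb E\zeta_{\rm end}(\pi^*)|\le\tfrac12\big(V(\pi^*)-V(\pi)\big)+\tilde O(\bar B+K\,\mathbb EY).$$
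Substitute this and (10) into (7), and rearrange. ∎

Let $\pi_P$ maximise the model's expectation of total reward plus total bonus. Let $\Omega_P\ge0$ be this maximum minus the model's optimal expected reward.

**Lemma 9.** $\Omega_P+\Gamma(\pi_P)\lesssim KB(\pi_P)$.

*Proof.* Along a run of $\pi_P$, let $e_j=R_j+F$, where $F$ is the optimal model expectation of future bonus minus future regret. This process is non-negative, starts at $\Omega_P$ and ends at 0. Its expected increment under the model is $\mathrm{gap}_j-\rho h^2$. If it is stable, then (4) and Lemma 7 give
$$\Omega_P+\Gamma(\pi_P)-B(\pi_P)\le\mathcal D\le\tfrac12\big(\Omega_P+\Gamma(\pi_P)\big)+\tilde O(K)B(\pi_P),$$
which proves the lemma.

It remains to check that $F$ is stable. A reward changes both the posterior of arm $a$ and the state from which its bonuses are counted. We treat the two changes separately.

Fix $\mu_a\in J(x)$. Let $z$ and $z'$ be the states at count $t'>t$ that the same later rewards produce from the two successors of $x$. By (2) and convexity of the squared Hellinger distance, $\hat z$ and $\hat z'$ are within $O(\delta_{t'})$ of $\mu_a$. Hence
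$$\rho(z),\rho(z')\lesssim\rho(x),\qquad s(x)/s(z)\lesssim\delta_t/\delta_{t'}.$$
So the total future bonus of arm $a$ is $\tilde O(\rho(x))$. With the state fixed, deleting these bonuses shows that $\operatorname{osc}F\lesssim\rho(x)$. Lemma 5 then handles the change of posterior.

Now fix the posterior and change the state. The states $z$ and $z'$ are the two successors of a common state. Their averages differ by $1/t'$. By (6), their posterior means under any regular prior differ by $\tilde O(\delta_{t'}^2)$. By (1), both differences are $\tilde O(\delta_{t'}^2/s(z))$ in the distance $d$. Therefore $|h_a(z)-h_a(z')|\lesssim\delta_{t'}^2/s(z)$, and (3) gives
$$s(x)\,\big|\rho(z)h_a(z)^2-\rho(z')h_a(z')^2\big|\lesssim\frac{s(x)}{s(z)}\,\rho(x)\,\delta_{t'}^3\lesssim\delta_t\,\rho(x)\,\delta_{t'}^2.$$
Summing over $t'$ gives $\tilde O(\delta_t\rho(x))$, as required. ∎

**Theorem 2.** *If $P$ maximises $\Omega_P-\mathbb E_PY$ over all models, then*
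$$V(\pi^*)-V(\pi_P)\lesssim K^2B(\pi_P)+K\,\mathbb EY.$$

*Proof.* A maximiser exists by continuity and compactness. The environment $G$ is a model, and $\Omega_G\ge B(\pi^*)$. Hence $B(\pi^*)+\mathbb E_PY\le\Omega_P+\mathbb EY$. Substitute this into Lemma 8 and apply Lemma 9. ∎

## 4 Algorithms for Lifelong Multi-Armed Bandits

Both algorithms use the same confidence sets. For integers $i,c\ge0$, a *block* $\mathcal B$ consists of the states with $t<m$ such that
$$2^i\le t+1<2^{i+1},\qquad c\le2^{i/2}\vartheta(\hat x)<c+1.$$
Consider the pulls of arm $a$ in earlier tasks that were made from a state in $\mathcal B$. Let $\mathcal L_{a,\mathcal B}(P_a)$ be the sum of the log-probabilities that the posterior means of $P_a$ assign to their rewards. Let $\mathcal C_a$ contain the regular distributions that are within $\beta=L^C$ of maximising $\mathcal L_{a,\mathcal B}$ for every block. If there are none, let it contain all regular distributions.

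**Lemma 10.** *For a suitable exponent in $\beta$, the following holds for any learner, except with negligible probability. In every task, $G_a\in\mathcal C_a$ for all $a$. For each arm and block, the sum of $h_a(x)^2$ over all pulls from that block, in all $n$ tasks, is $\tilde O(1)$.*

The proof is in Appendix A.1.

### 4.1 Tasks of Any Length

> **Algorithm 1.** Let $n_0=\lceil\sqrt n/K\rceil$ if $n>K^2$, and $n_0=n$ otherwise.
>
> In each task $i\le n_0$, run elimination without stopping. Let $u_i$ be its last value of $\hat M$.
>
> In each later task:
>
> 1. Compute the sets $\mathcal C_a$ and the bonuses from the earlier tasks.
> 2. Run elimination with threshold 2. Let $S$ be the set of survivors.
> 3. If any rounds remain, choose $P$ as in Theorem 2 and follow $\pi_P$.

**Theorem 3.** *For all $K\ge2$, $m\ge1$, $n\ge1$ and every environment, Algorithm 1 satisfies*
$$\mathrm{Reg}=\tilde O\big(K^2\sqrt{mn}\big).$$

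*Proof.* By Lemma 1, each of the first $n_0$ tasks costs $\tilde O(\sqrt{Km})$. This proves the theorem if $n\le K^2$, so assume that $n>K^2$. In these tasks, elimination reaches stage $\lfloor m/K\rfloor$. The landmarks therefore satisfy the condition of Lemma 3.

Consider a later task. By Lemma 4(a), step 2 followed by the optimal policy on $S$ loses $\tilde O(K)\,\mathbb EY$ relative to $V^*(G)$. Theorem 2 bounds the additional loss in step 3. Restricting to $S$ preserves $M$ and cannot decrease $g$, so it cannot increase $Y$. By Lemma 3,
$$\mathrm{Reg}\lesssim n_0\sqrt{Km}+\frac{Kn\sqrt m}{n_0}+K^2\,\mathbb E[\text{total bonus collected in step 3}].$$

Suppose that step 2 stops at stage $t_0$, so that $\kappa(\hat M,\delta_{t_0})-1\ge1$. By (2), every state $x$ pulled in step 3 has $\delta_t\le\delta_{t_0}$ and $d(\hat x,\hat M)\le4\delta_{t_0}$. Hence $\kappa(\hat x,\delta_t)-1\ge1/5$, and
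$$\rho(x)\le6\sqrt m\sum_{i=1}^{n_0}\frac{\delta_t}{\delta_t+d(\hat x,u_i)}.$$
Maximise the right side within each block and sum over blocks. Each landmark and each dyadic range of $t$ contributes a harmonic sum, so the total is $\tilde O(n_0\sqrt m)$. By Lemma 10, the total bonus is $\tilde O(Kn_0\sqrt m)$. Therefore
$$\mathrm{Reg}\lesssim\frac{Kn\sqrt m}{n_0}+K^3n_0\sqrt m\lesssim K^2\sqrt{mn}.\qquad∎$$

### 4.2 Short Tasks

When $m$ is not much larger than $K$, as in the experiments of [9], a simpler algorithm has a better guarantee.

> **Algorithm 2.** Let $\eta=\sqrt{K/n}/m$ and $c(t)=\eta m\sum_{t'=t}^m\delta_{t'}^3$.
>
> Before each task, choose the model $P$ that maximises $V^*(P)$.
>
> In each round, let $t_a$ be the current counts. Find the optimal policy for $P$ when every remaining pull of each arm $a$ is charged the constant penalty $c(t_a)$. Make its first pull.

**Theorem 4.** *For every environment, Algorithm 2 satisfies $\mathrm{Reg}=\tilde O(m\sqrt{Kn})$. If $m\le K\le n$, every learner has $\mathrm{Reg}=\Omega(m\sqrt{Kn})$ in some environment.*

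The proof is in Appendices A.2 and A.3.

Both theorems give guarantees for a new task, which is the goal in [9]. Choose $i\le n$ uniformly at random, and reuse the policy of task $i$. With the better of the two algorithms, the expected average reward is at least
$$\frac{V^*(G)}m-\tilde O\Big(\min\Big\{\frac{K^2}{\sqrt{mn}},\sqrt{\frac Kn}\Big\}\Big).$$
In particular, $\tilde O(K^3/\epsilon^2)$ tasks reduce the excess loss in a new task to $\epsilon\sqrt{Km}$. This number of tasks depends on the horizon only logarithmically.

## 5 Related Work

PAC-Bayesian lifelong learning was introduced in [15] and extended to bandit tasks in [9]. The bounds in [9] allow dependent arms and general bounded rewards. They estimate the reward of a given base algorithm, whereas we bound the distance from the best possible reward.

Several papers learn a parametric prior for Thompson sampling [4, 12, 14, 16]. For Gaussian priors, the cost of learning the prior in [12] is $\tilde O(Km^2\sqrt n)$, plus a cost of forced exploration that is linear in $n$. Simchowitz et al. [16] bound the loss from a misspecified prior by order $m^2$ times its total variation error, and apply this to Beta and Gaussian priors. Peleg et al. [14] obtain a $\sqrt m$ dependence for Gaussian priors. These results compare with Thompson sampling under the true prior, or with an upper bound on its regret.

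Kwon et al. [13] compete with the optimal history-dependent policy when there are finitely many latent tasks. Gast et al. [10] compete with the Gittins policy for Markovian arms, in episodes of geometric length with mean $m$. Their leading term is $\tilde O(m^{3/2}\sqrt{Kn})$ times the number of states per arm, which would be of order $m^2$ here. We know of no earlier $\sqrt{mn}$ bound against the finite-horizon optimum for arbitrary independent priors.

Several of our tools are established. Lemma 10 combines likelihood confidence sets, polynomial approximation of mixtures in the spirit of [11], and the elliptical potential argument [1]. Bounding an error through the variance of a value function, as in Lemma 7, is a standard idea in reinforcement learning [2]. Running two policies on one table is the method of common random numbers. Background on finite-horizon Bayesian bandits can be found in [6].

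## 6 Conclusion

For a fixed number of independent Bernoulli arms, we showed that the minimax lifelong regret is $\sqrt{mn}$, up to logarithmic factors. Learning an arbitrary environment of this kind has the same rate as learning one fixed task.

The results have limitations. Our algorithms optimise over priors and solve finite-horizon Bayesian bandit problems, so they are not computationally efficient. We have not optimised the logarithmic factors. For long tasks, the best dependence on $K$ remains open. Theorem 4 with $m=K$ shows that the factor $K^2$ in Theorem 3 cannot be reduced below order $K$. Finally, the proofs rely on both independence and binary rewards.

## A Additional Proofs

### A.1 Proof of Lemma 10

Fix an arm and a block $\mathcal B$. Let $p(x)$ be the true posterior mean, and $q(x)$ the posterior mean of an arbitrary regular prior.

**Approximation.** We split $\mathcal B$ into $\tilde O(1)$ cells that do not depend on the prior. On each cell, $q$ and $1-q$ will vary by a factor of at most 2, and $q$ will be negligibly close to a polynomial in $(t,k)$ of degree at most $L$.

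Let $I=[\varepsilon,1-\varepsilon]\cap\bigcup_{x\in\mathcal B}J(x)$. For $x=(t,k)\in\mathbb R^2$, let
$$\ell_x(\mu)=k\ln\mu+(t-k)\ln(1-\mu).$$
The oscillation of $\ell_x$ on $I$ defines a seminorm $\|x\|$.

If a likelihood ratio is at most $1/\varepsilon$, the KL divergence is at most $2+\ln(1/\varepsilon)$ times the squared Hellinger distance [7, Lemma 5]. So for $x\in\mathcal B$,
$$\|x\|\le\sup_{\mu\in I}t\,\mathrm{kl}(\hat x,\mu)\lesssim t\delta_t^2\lesssim1.$$
A volume argument in the plane splits $\mathcal B$ into $\tilde O(1)$ cells of diameter at most $1/20$.

Fix $x_0$ in a cell and $\mu_0\in I$. For another state $x_0+v$ in the cell, let $\psi=\ell_v-\ell_v(\mu_0)$. This is linear in $v$, and $|\psi|\le1/20$ on $I$. Let $\nu$ be the posterior at $x_0$, conditioned on $I$. By Lemma 2, $q(x_0+v)$ is negligibly close to $\phi(1)$, where
$$\phi(w)=\frac{\int\mu e^{w\psi}\,d\nu}{\int e^{w\psi}\,d\nu}.$$
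This gives the factor of 2. For complex $|w|\le4$, we have $|e^{w\psi}-1|<1/4$, so $\phi$ is analytic and bounded by 2. Its $i$th Taylor coefficient is a polynomial of degree at most $i$ in $v$, and has size at most $2\cdot4^{-i}$. Truncating at degree $L$ gives the approximation.

**Confidence.** On $\mathcal B$, all the functions $q$ are negligibly close to one linear space of dimension $\tilde O(1)$. They therefore have a net of size $\exp(\tilde O(1))$ and negligible radius.

Given all earlier observations, a pull in state $x$ has a Bernoulli$(p(x))$ reward. For each $q$ in the net, form a product over the pulls from $\mathcal B$. Each factor is the square root of the likelihood ratio of $q$ to $p$, divided by $\cos d(q(x),p(x))$. This product is a non-negative martingale with mean one.

Apply Ville's maximal inequality and a union bound over the net, the arms and the blocks. Since $-2\ln\cos d\ge d^2$, the following holds except with negligible probability, at all times and for all regular priors:
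$$\mathcal L_{a,\mathcal B}(P_a)-\mathcal L_{a,\mathcal B}(G_a)+\sum_{\text{earlier pulls}}d(q(x),p(x))^2\le\beta.$$
Passing from the net to all priors is harmless, because each summand is $O(1/\varepsilon)$-Lipschitz in $q$. It follows that $G_a\in\mathcal C_a$, and that every member of $\mathcal C_a$ has $\sum d(q,p)^2\le2\beta$.

**Summation.** Fix a cell. Let $\varphi(x)$ list a basis of the polynomials of degree at most $L$, orthonormal for the uniform distribution on the cell. Let $\Sigma_i$ be the identity plus the sum of $\varphi(x)\varphi(x)^\top$ over pulls from the cell before task $i$. We have
$$d(q,p)^2\asymp(q-p)^2\Big(\frac1{q+p}+\frac1{2-q-p}\Big).$$
The last factor varies by at most a factor of 2 on the cell. So for each member of $\mathcal C_a$, there is a vector $\theta$ with $d(q(x),p(x))^2\asymp(\theta^\top\varphi(x))^2$, up to negligible terms.

Since $d$ is bounded and $\sum d^2\le2\beta$, we have $\theta^\top\Sigma_i\theta\lesssim1$. Cauchy–Schwarz gives $h_a(x)^2\lesssim\varphi(x)^\top\Sigma_i^{-1}\varphi(x)$. Within one task, also $\sum h_a^2\le4\sum_t\delta_t^2\lesssim1$. Thus task $i$ contributes
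$$\tilde O(1)\min\Big(1,\sum_{\text{its pulls}}\varphi^\top\Sigma_i^{-1}\varphi\Big)\lesssim\ln\det\Sigma_{i+1}-\ln\det\Sigma_i.$$
The right side telescopes to $\tilde O(1)$, because the dimension is $\tilde O(1)$ and $\|\varphi(x)\|_2^2\le m^2$. Sum over the cells. ∎

### A.2 Proof of the Upper Bound in Theorem 4

If $n<K$, then $\mathrm{Reg}\le mn\le m\sqrt{Kn}$. So assume that $n\ge K$, which gives $\eta m\le1$. Consider a task in which $G$ is a model.

Let $U_j$ be the optimal penalised model value at step $j$. Suppose that arm $a$ is pulled in state $x$. Let $U^\pm$ be the optimal values after a success and a failure, with the penalties unchanged. Let $n^\pm\le m$ be the expected numbers of later pulls of $a$ under the corresponding optimal policies. We claim that
$$U^+-U^-\lesssim\delta^2n^+,\qquad U^--U^+\lesssim\delta^2n^-.\tag{11}$$

As in Lemma 5, condition on $\mu_a\in J(x)=[l,u]$. Let $U^\circ$ be the optimal value when $\mu_a=l$. Ignoring the rewards of arm $a$ shows that $U^\pm\ge U^\circ$. For the policy attaining $U^+$, let $f(\mu_a)$ and $k(\mu_a)$ be its conditional value and conditional expected number of pulls of $a$. By independence, $f-U^\circ\le(u-l)k\le4s\delta k$. Using (5),
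$$U^+-U^\circ=\alpha\int(f-U^\circ)\,d\nu^-+\int(f-U^\circ)\,d(\nu^+-\alpha\nu^-)\le U^--U^\circ+48\delta^2n^+.$$
Exchanging the signs completes the proof of (11).

After the pull, the penalty on $a$ falls by $\eta m\delta^3$. Hence
$$\mathbb E[\text{reward}+U_{j+1}\mid\mathcal F_j]-U_j\ge(p-q)(1+U^+-U^-)+\eta m\delta^3\big(pn^++(1-p)n^-\big).$$
Suppose that $q>p$. By (1), $q-p\le2h\sqrt p+h^2$. Then (11) and the AM–GM inequality give
$$(q-p)(U^+-U^-)\le\eta m\delta^3pn^++\tilde O(\delta h^2/\eta).$$
The case $q<p$ is symmetric. Also, $|p-q|\le h\le\delta h^2/\eta+\eta m$. So each round loses at most $\tilde O(\delta h^2/\eta+\eta m)$.

The choice of $P$ gives $U_0\ge V^*(G)-mc(0)$, and $c(0)\lesssim\eta m$. The largest values of $\delta_t$ in the blocks sum to $\tilde O(1)$. By Lemma 10,
$$\mathrm{Reg}\lesssim n\eta m^2+K/\eta\lesssim m\sqrt{Kn}.\qquad∎$$

### A.3 Proof of the Lower Bound in Theorem 4

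If $m<10^4$, the claim follows from Theorem 1. Otherwise, form $k=\lfloor m/100\rfloor$ groups of $\ell=\lfloor K/k\rfloor\ge100$ arms. Any leftover arms have mean zero. Independently, each group has no *special* arm with probability $1/2$, and otherwise has one, chosen uniformly.

Let $\epsilon=10^{-3}\sqrt{K/n}$. In each task, a grouped arm has mean 1 with probability $(1+\epsilon)/m$ if it is special, and with probability $1/m$ if it is not. Otherwise its mean is 0. We bound the regret averaged over this random environment, so we may assume that the learner is deterministic.

Fix a task. Let $a_1,\dots,a_m$ be the arms that the learner would pull if it saw only zeros. This list is determined by the earlier tasks. The expected reward in round $j$ is at most the probability that one of $a_1,\dots,a_j$ has mean 1. The optimal policy tries the arms in decreasing order of success probability and keeps the first success. It attains the largest such probability in every round.

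Let $X$ count the special arms among $a_1,\dots,a_k$. Suppose that $X\le k/16$ and that there are at least $k/4$ special arms. In each round $j\in[k/8,k/4]$, the optimal policy fails with probability at least $1/2$. The learner's failure probability is larger by a factor of at least $(1+\epsilon/m)^{k/16}$. So the task costs $\Omega(\epsilon m)$.

It remains to show that this event has constant probability. For a grouped arm $a$, let $D_a$ be the KL divergence of the data when its group has no special arm, relative to the data when $a$ is special. The first pull of $a$ in a task contributes at most $2\epsilon^2/m$, and later pulls contribute nothing. Conditioning on a group having no special arm at most doubles any non-negative expectation. Hence $\sum_aD_a\le4n\epsilon^2$.

By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb EX\le\frac1{2\ell}\sum_a\Big(2\Pr(a\in\{a_1,\dots,a_k\})+\sqrt{D_a/2}\Big)\le\frac k\ell+\frac{\sqrt{2k\ell n\epsilon^2}}{2\ell}\le\frac k{64},$$
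where we used $K\le2k\ell$. So $X\le k/16$ with probability at least $3/4$. By Chebyshev's inequality, there are at least $k/4$ special arms with probability at least $3/4$. Each task therefore costs $\Omega(\epsilon m)$ in expectation, and the total is $\Omega(m\sqrt{Kn})$. ∎
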